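# An Approximation Scheme for Periodic Rebalancing with Arbitrary Vehicle Capacity on Planar Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of capacity $q$ repeats a closed route on a planar roadmap with two-way roads. On each lap it must move $M$ identical items from one set of $M$ points to another, and it may use stock kept at the points and at intersections. A polynomial-time approximation scheme is given for the shortest such route, with $q$ part of the input. For $q=1$ no stock is needed, and the problem is the bipartite traveling salesman problem. In that case a $(1+\varepsilon)$-approximate tour on $m$ roads is found in $2^{\mathrm{poly}(1/\varepsilon)}\tilde O(m+M)$ expected time. The method also gives an approximation scheme for single-sink network loading on planar roadmaps, with unit demands and one cable type of arbitrary capacity. The main step is an approximate convexity property: two routes can be averaged at a small loss, up to a bounded offset in each face of the roadmap.

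## 1 Introduction

Let $S$ and $T$ be lists of $M$ points each, on a connected roadmap with $m$ two-way roads. Call the points and the intersections *sites*. Let $b(v)$ be the number of points of $S$ at site $v$ minus the number of points of $T$ there.

A *route* of capacity $q$ is a closed walk through all of $S\cup T$, with a load in $\{0,\dots,q\}$ on each step between adjacent sites. At every site $v$, the total load leaving minus the total load arriving must equal $b(v)$. We write $\mathrm{OPT}$ for the length of a shortest route.

This is the steady-state form of vehicle rebalancing. The route is driven lap after lap, and any site may hold a stock of items. The balance condition restores every stock at the end of each lap, so the order of pickups and deliveries within a lap is unconstrained. The problem contains the traveling salesman problem (take $S=T$), so it is NP-hard on planar roadmaps.

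*Literature Review*: Treleaven, Bialkowski and Frazzoli [1] compute a minimal matching between $S$ and $T$ in $O(M\log M)$ time on any fixed roadmap, by reducing it to a convex cost flow problem. Part of their motivation is that matchings are used to build pickup-and-delivery tours. Optimal tours are harder to find, because a tour must be connected. Chen, Shi and Xu [2] solve the stacker crane problem exactly on fixed topologies. Mannens et al. [3] solve a connected flow problem exactly on graphs of bounded treewidth.

In general metrics, the bipartite (alternating) tour has a 2-approximation [4], and the one-shot capacitated tour has a 5-approximation [5]. Euclidean bipartite tours are studied in [6]. Routes without ordering constraints appear as a relaxation of static bike rebalancing in [7, 8].

On planar graphs, Klein's framework gives approximation schemes for tours [9, 10] and Steiner trees [11]. Becker, Klein and Schild [12] give a scheme for single-depot vehicle routing with bounded capacity. Single-sink network loading has constant-factor approximations [13], and a quasi-polynomial scheme in the Euclidean plane [14]. We know of no published polynomial-time approximation scheme on planar graphs for bipartite tours, for the routes defined above, or for network loading.

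*Contribution*: All roadmaps below are planar and may have any number of roads. Each road has the same length in both directions.

**Theorem 1.** *For every fixed $\varepsilon>0$, a route of length at most $(1+\varepsilon)\mathrm{OPT}$ on a planar roadmap can be found in deterministic polynomial time. The capacity $q$ is part of the input.*

Let $\mathrm{OPT}_0\ge \mathrm{OPT}$ be the length of the shortest route whose load changes only at points of $S\cup T$. The two values agree if every intersection carries a point.

**Theorem 2.** *On a planar roadmap, the traversal counts of a route of length at most $(1+\varepsilon)\mathrm{OPT}_0$ can be found in $(2q)^{\mathrm{poly}(1/\varepsilon)}\tilde O(m+M)$ expected time. This route may use stock at any site. If $q=1$, then $\mathrm{OPT}=\mathrm{OPT}_0$ is the length of the shortest tour alternating between $S$ and $T$, and a $(1+\varepsilon)$-approximate alternating order is found in the same time.*

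In *single-sink network loading*, all points of $T$ coincide. We lay an integer number of cables of capacity $q$ between adjacent sites, so that each point of $S$ can send one unit to the sink. The total cable length is to be minimized.

**Theorem 3.** *Single-sink network loading on planar roadmaps has a polynomial-time approximation scheme, with $q$ part of the input.*

Klein's framework contracts a set of edges of small total length and solves the contracted instance exactly. For an ordinary tour, restoring an edge costs at most two traversals. Here the contracted solution may force an unbounded number of items across that edge.

We therefore compute a constant number of contracted solutions whose *mean* is close to a flow on the whole roadmap. We then combine them into one solution that stays close to this mean.

Several ingredients are borrowed:

- Face potentials for planar flows go back to Hassin [15].
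- The averaging step adapts the lamination construction of the calculus of variations [16].
- The rule that generates the solutions is the drift-plus-penalty method [17].

### 1.1 Organization

Section 2 introduces the cost model on lines and circles. Section 3 fixes notation and states the tools we cite. Section 4 gives the main algorithm and proves Theorem 2. Section 5 treats transfers at intersections and proves Theorems 1 and 3. Section 6 discusses limitations.

## 2 Routing on Lines and Circles

On a line, let $F(y)$ be the number of points of $S$ before $y$ minus the number of points of $T$ before $y$. The minimal matching costs $\int|F|$. On a circle it costs $\min_z\int|F+z|$; see [1].

For a route it is convenient to center the loads, as is done in formulations of the one-commodity pickup-and-delivery problem [18]. Give a step with load $j$ the *value* $2j/q-1\in[-1,1]$, in its direction of travel. Let $x(y)$ count the steps across $y$, and let $u(y)$ be their signed total value. Then $|u|\le x$.

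Because the walk is closed, the terms $-1$ form a circulation. Hence $u=2F/q$ on a line, and $u=2F/q+z$ on a circle, for some offset $z$.

The length of the route is $\int x$. The function $x$ must be an integer of constant parity, at least $|u|$, and its support must connect the points. These conditions destroy the convexity used in [1]. On any one interval, however, they can be met with at most $|u|+2$ traversals. A planar roadmap has one offset per face, and our averaging step will pay the two extra traversals only rarely.

## 3 Problem Statement

### 3.1 Notation

Graphs may have loops and parallel edges. Each edge $e$ has a length $\ell_e$ and a reference orientation. The *divergence* $\operatorname{div}u$ of an edge vector is outflow minus inflow. We write

$$\|u\|=\sum_e\ell_e|u_e|,\qquad \langle u,u'\rangle=\sum_e\ell_eu_eu'_e,\qquad W=\sum_e\ell_e .$$

For an edge set $B$, the graph $G/B$ is obtained by shrinking each component of $B$ to a vertex and adding up its supplies. All edges outside $B$ are kept, including loops.

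We write $\mathrm{St}(Z)$ for the length of a shortest tree spanning a vertex set $Z$. Lengths are positive integers, and $\tilde O$ hides factors polylogarithmic in $m$, $M$ and the largest length.

### 3.2 Roadmaps

Sorting the points along the roads gives a connected plane graph $G=(V,E)$ on the sites, of size $n=O(m+M)$. The *terminals* $Q$ are the sites that carry points. Clearly $\mathrm{St}(Q)\le\mathrm{OPT}$.

For a function $h$ on the faces, put $\partial h(e)=h(\text{left of }e)-h(\text{right of }e)$.

**Lemma 3.1.** *Over any abelian group, the circulations of $G/B$ are exactly the restrictions to $E\setminus B$ of the vectors $\partial h$. Given a circulation, such an $h$ can be found in linear time.*

*Proof.* The differences $\partial h$ telescope around each vertex, and contraction preserves conservation. Conversely, a circulation of $G/B$ extends to one of $G$ along a spanning forest of $B$. Its sum across every cut is then zero. Dual cycles are cuts, so integrating along a dual spanning tree gives $h$. ∎

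Over $\mathbb Z_2$ we identify sets with their indicator vectors. We use the following published results.

- **(T1)** [9] Given an integer $p\ge1$, one can find in linear time a set $B$ with $\ell(B)\le W/p$ such that $G/B$ has treewidth $O(p)$. A decomposition of width $O(p)$ can then be found in $2^{O(p)}n$ time [19].
- **(T2)** [10] Given $Z\subseteq V$, one can find in $\mathrm{poly}(1/\varepsilon)\,n\log n$ time a connected subgraph of length $O(\varepsilon^{-4}\mathrm{St}(Z))$ that preserves distances between vertices of $Z$ within a factor $1+\varepsilon$.
- **(T3)** Minimum cost flow is solvable in deterministic polynomial time [20]. On planar graphs with integer data bounded by $U$, it is solvable in $n\,\mathrm{polylog}(nU)$ expected time [21].

### 3.3 Objective

We seek a route of length $(1+O(\varepsilon))\mathrm{OPT}$ for $\varepsilon\le1/2$. Rescaling $\varepsilon$ removes the constant.

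We may assume $|Q|\ge2$. We may also assume $q\le M$, because every closed walk through $Q$ can be loaded with capacity $M$. Put $\beta=2b/q$.

## 4 Near-Optimal Routing on a Planar Roadmap

### 4.1 Cost Characterization

A *plan* is a pair $x\in\mathbb Z_{\ge0}^E$, $u\in\mathbb R^E$ such that

1. $|u_e|\le x_e$ for every edge $e$;
2. every vertex has even degree in $x$;
3. the support of $x$ connects the terminals;
4. $\operatorname{div}u=\beta$.

Its cost is $\|x\|$. This is the flow form of the cut relaxation in [7].

**Lemma 4.1.** *Every route gives a plan of equal cost with $u\in q^{-1}\mathbb Z^E$. Every plan gives, in polynomial time, a route of no greater length.*

*Proof.* For the first claim, add up the values of Section 2 on each edge.

For the second, discard components without terminals. Cancel cycles in $u$, so that $|u|\le2M$, and reduce $x_e$ by two while it exceeds $2M+2$. Take an Euler tour of $x$.

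Give a step along $e$ the load $\frac q2(1\pm u_e/x_e)$, with the plus sign if the step is forward. These loads lie in $[0,q]$. The tour is closed, so their divergence is $\frac q2\beta=b$. By integrality of network flows, there are integer loads with the same bounds and divergence. ∎

**Lemma 4.2.** *If $q=1$, a plan gives an alternating tour of no greater length, using two planar flow computations and $\tilde O(n)$ further time.*

*Proof.* Orient the edges with odd $x_e$ along cycles, obtaining a circulation $o\in\{0,\pm1\}^E$. The flow $(u+o)/2$ has divergence $b$ and lies between the integer bounds $(o\pm x)/2$. Replace it by an integer flow $f$ with these properties, and reset $u=2f-o$.

Direct $(x_e+u_e)/2$ copies of $e$ forward and $(x_e-u_e)/2$ copies backward. The component containing $Q$ is a digraph with divergence $2b$.

To make this digraph small, keep a spanning tree of it, and replace the remaining arcs by a minimum cost integer flow with the same divergence. That flow is acyclic and has total supply $O(n)$. Pair its supplies with its demands by the topological sweep of [1], storing the lists in balanced trees. Represent each pair by one arc whose length is their distance.

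Now give each point of $S$ a new vertex with two zero-length arcs to its site. Give each point of $T$ a new vertex with two zero-length arcs from its site. All old vertices are then balanced.

At each old vertex, pair entering arcs with leaving arcs. At each new vertex, pair its two arcs. This partitions the arcs into closed trails, ignoring directions. If two trails meet at an old vertex, exchanging partners there merges them. With a union-find structure we merge until one trail remains.

This trail changes from backward to forward exactly at the points of $S$, and from forward to backward exactly at the points of $T$. So it visits them alternately. ∎

An alternating tour is itself a route. Hence $\mathrm{OPT}=\mathrm{OPT}_0$ when $q=1$.

### 4.2 Averaging Plans

Let $B\subseteq E$, and let $\mu$ be a positive even integer. A *$(B,\mu)$-plan* is a pair $(x,u)$ on $G/B$ that satisfies conditions 1–3, has all $u_e\in q^{-1}\mathbb Z$, and satisfies

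$$\operatorname{div}u\equiv\beta\pmod\mu .$$

Requiring conservation only modulo $\mu$ will keep the dynamic program small.

**Lemma 4.3 (Averaging).** *Let $k$ be a positive even integer with $2k\mid\mu$, and let $(x^1,u^1)$ and $(x^2,u^2)$ be $(B,\mu)$-plans. In $O(kqn)$ time one can find a $(B,\mu/2)$-plan $(x,u)$ and a face function $g$ with values in $[0,k/2]$ such that*

$$u=\frac{u^1+u^2}2+\partial g\ \text{ on }E\setminus B,\qquad \|x\|\le\Big(1+\frac4k\Big)\frac{\|x^1\|+\|x^2\|}2 .$$

*Proof.* Put $\Delta=u^2-u^1$. Modulo $2k$, it is a circulation of $G/B$. By Lemma 3.1, $\Delta\equiv\partial h$ off $B$, for a face function $h$ with values in $q^{-1}\mathbb Z/2k\mathbb Z$. Choose a shift $s$ uniformly from this group.

*The flow.* Let $\omega$ be the $2k$-periodic function with $\omega(0)=0$ that has slope $\frac12$ on $[0,k]$ and slope $-\frac12$ on $[k,2k]$. Put $g=\omega(h+s)$, and define $u$ as in the statement. Then $\operatorname{div}u$ is the mean of $\operatorname{div}u^1$ and $\operatorname{div}u^2$, so it is congruent to $\beta$ modulo $\mu/2$.

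Fix $e\notin B$, and let the real number $t$ represent $h+s$ on its right face. Then $t+\Delta_e$ represents $h+s$ on its left face. Let $\alpha_e$ be the fraction of the interval between $t$ and $t+\Delta_e$ that lies in $[0,k)+2k\mathbb Z$. If $\Delta_e=0$, let $\alpha_e$ indicate whether $t$ lies in this set. Then

$$u_e=(1-\alpha_e)u^1_e+\alpha_eu^2_e\in q^{-1}\mathbb Z .$$

Replacing $s$ by $s+k$ replaces $\alpha_e$ by $1-\alpha_e$, so $\mathbb E\alpha_e=\frac12$.

Call $e$ a *seam* if $\lfloor t/k\rfloor\ne\lfloor(t+\Delta_e)/k\rfloor$. This has probability at most $|\Delta_e|/k\le(x^1_e+x^2_e)/k$.

Let $A$ be the set of faces with $h+s\in[0,k)$ modulo $2k$. If $e$ is not a seam, there are two cases.

- Both of its faces lie in $A$. Then $u_e=u^2_e$, and we set $x_e=x^2_e$.
- Neither face lies in $A$. Then $u_e=u^1_e$, and we set $x_e=x^1_e$.

*Parity.* By Lemma 3.1 over $\mathbb Z_2$, there is a face set $X$ with $x^1+x^2\equiv\partial X$ off $B$. The vector $x^1+\partial(X\cap A)$ has even degrees in $G/B$, and it agrees modulo 2 with the values of $x$ already set.

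On a seam, let $x_e$ be the least integer that is at least $\max(1,|u_e|)$ and has the parity of this vector. Conditions 1 and 2 now hold.

*Connectivity.* Take two distinct terminals of $G/B$. Join them by a path $P^1$ in the support of $x^1$ and by a path $P^2$ in the support of $x^2$. Over $\mathbb Z_2$ we have $P^1+P^2=\partial X'$ off $B$, for some face set $X'$.

The edge set $P^1+\partial(X'\cap A)$ of $G/B$ has odd degree exactly at the two terminals, so it contains a path between them. On an edge that is not a seam, it agrees with $P^2$ in the first case above and with $P^1$ in the second. Every seam has $x_e\ge1$. So the set lies in the support of $x$.

*Cost.* On every edge,

$$x_e\le(1-\alpha_e)x^1_e+\alpha_ex^2_e+2\cdot\mathbf 1[e\text{ is a seam}].$$

Hence $\mathbb Ex_e\le(\frac12+\frac2k)(x^1_e+x^2_e)$. Try all $2kq$ shifts and keep the cheapest. ∎

A bar will denote the mean of $N$ quantities.

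**Corollary 4.4.** *Let $k$ be even and $N=2^r$. From $N$ $(B,kN)$-plans one can compute a $(B,k)$-plan $(x,u)$ and a face function $g$ such that*

$$0\le g\le rk/2,\qquad u=\bar u+\partial g\ \text{ off }B,\qquad \|x\|\le(1+4/k)^r\|\bar x\|.$$

*Proof.* Apply Lemma 4.3 along a complete binary tree of depth $r$. At each node, the face function is the mean of those of its children plus one new function with values in $[0,k/2]$. ∎

The next lemma restores the contracted edges and exact conservation.

**Lemma 4.5 (Lifting).** *Let $(x,u)$ be a $(B,\mu)$-plan, and let $z\in(qN)^{-1}\mathbb Z^E$ satisfy $\operatorname{div}z=\beta$ in $G$. In $O(qNn)$ time one can find a plan of cost at most*

$$\|x\|+\sum_{e\notin B}\ell_e|z_e-u_e|+\sum_{e\in B}\ell_e(|z_e|+4).$$

*Proof.* Modulo 2, the vector $\Delta=z-u$ is a circulation of $G/B$. Write $\Delta\equiv\partial h$ off $B$, where $h$ takes values in $(qN)^{-1}\mathbb Z/2\mathbb Z$. Choose $s$ uniformly from this group, and let $\gamma\in[0,2)$ represent $h+s$. Put $u'=z-\partial\gamma$. Then $\operatorname{div}u'=\beta$.

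For $e\notin B$, let $t$ be the value of $\gamma$ on its right face. Then

$$u'_e-u_e=2\big\lfloor(t+\Delta_e)/2\big\rfloor .$$

This is an even integer whose expected absolute value is $|\Delta_e|$. Set $x'_e=x_e+|u'_e-u_e|$.

Extend $x \bmod 2$ to a $\mathbb Z_2$-circulation of $G$. For $e\in B$, let $x'_e$ be the least integer of that parity which is at least $\max(1,|u'_e|)$. Then $x'_e\le|z_e|+4$.

The support of $x'$ contains both $B$ and the support of $x$, so $(x',u')$ is a plan. Keep the best of the $2qN$ shifts. ∎

### 4.3 Obtaining a Near-Optimal Plan

Fix $\delta\le1/2$ with $1/\delta$ an integer. For an integer threshold $K\ge1$, let $N=2^r$ be the least power of two that is at least $K/\delta^3$. Put

$$k=\frac{4r}\delta,\qquad \mu=kN,\qquad\theta=\frac\delta K,\qquad p=\frac{rk/2+4}{\delta}.$$

Let $B$ be the set given by (T1) for this $p$.

A *sample* is a $(B,\mu)$-plan with $x\le\mu$, extended by zero on $B$. Its *light part* $a$ equals $u_e$ where $x_e\le K$, and is zero elsewhere. Its *charge* is

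$$c(x)=\|x\|+\sum_{e:\,x_e>K}\ell_ex_e .$$

Thus $\|a\|\le c(x)$ and $\|x\|+\|u-a\|\le c(x)$.

> **Algorithm 1** (for one threshold $K$)
>
> 1. Set $D^0=0\in\mathbb R^E$.
> 2. For $t=1,\dots,N$:
>    - (a) Find a sample $(x^t,u^t)$, with light part $a^t$, that minimizes $(1+\delta)c(x)+\theta\langle D^{t-1},a\rangle$.
>    - (b) Find $\hat a^t,y^t\in\mathbb R^E$ that minimize $\|y\|+\delta\|\hat a\|-\theta\langle D^{t-1},\hat a\rangle$, subject to $|\hat a_e|\le K$ for all $e$ and $\operatorname{div}(\hat a+y)=\beta$ in $G$.
>    - (c) Set $D^t=D^{t-1}+a^t-\hat a^t$ and $z^t=\hat a^t+y^t$.
> 3. Apply Corollary 4.4 to the samples, obtaining $(x,u)$ and $g$.
> 4. Apply Lemma 4.5 with $z=\bar z+\partial g$, and return the resulting plan.

Step 2(b) is a minimum cost flow problem with two parallel arcs in each direction of each edge. Its supplies and capacities are multiples of $1/q$, so we may take its solution in $q^{-1}\mathbb Z$. The values of $g$, and hence those of $z$, are multiples of $1/(qN)$, as step 4 requires.

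### 4.4 Cost Bounds

Fix an optimal plan $(x^*,u^*)$ with $u^*\in q^{-1}\mathbb Z^E$. Call a threshold $K$ *good* if

$$\sum_{e:\,x^*_e>K}\ell_e\min(x^*_e,\mu)\le3\delta\,\mathrm{OPT}.$$

Let $K_0=1$, and let $K_{j+1}$ be the modulus $\mu$ belonging to $K_j$.

**Lemma 4.6.** *One of $K_0,\dots,K_{1/\delta-1}$ is good.*

*Proof.* Since $K_{j+1}\ge2K_j$, every $\xi\ge0$ satisfies

$$\sum_{j:\,K_j<\xi}\min(\xi,K_{j+1})\le\xi+\sum_{j:\,K_{j+1}<\xi}K_{j+1}\le3\xi .$$

Take $\xi=x^*_e$, sum over the edges with weights $\ell_e$, and average over $j$. ∎

**Lemma 4.7.** *If $K$ is good, then*

$$\frac1N\sum_{t=1}^N\big(c(x^t)+\|y^t\|\big)\le(1+14\delta)\mathrm{OPT},\qquad\frac{\|D^N\|}N\le3\delta(\mathrm{OPT}+W).$$

*Proof.* We first build a sample $(x^\circ,u^\circ)$ for comparison. Restrict the optimal plan to $G/B$. Wherever $x^*_e>\mu$, replace $u^*_e$ by a value congruent to it modulo $\mu$ in $[-\mu/2,\mu/2]$. Replace $x^*_e$ there by whichever of $\mu-1$ and $\mu$ has the same parity.

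The light part $a^\circ$ equals $u^*$ on the edges outside $B$ with $x^*_e\le K$, and is zero elsewhere. Let $L$ be the cost of $x^*$ on these edges. Then

$$c(x^\circ)\le L+6\delta\,\mathrm{OPT},\qquad\|a^\circ\|\le L,\qquad\|u^*-a^\circ\|\le\mathrm{OPT}-L .$$

Compare step 2(a) with this sample, and step 2(b) with $\hat a=a^\circ$, $y=u^*-a^\circ$. The two inner products cancel. So in every round the two minima sum to at most

$$(1+\delta)(L+6\delta\,\mathrm{OPT})+\mathrm{OPT}-L+\delta L\le(1+14\delta)\mathrm{OPT}.$$

Let $\Psi_t=\frac\theta2\langle D^t,D^t\rangle$. Since $|a^t_e|,|\hat a^t_e|\le K$, we have $\frac\theta2(a^t_e-\hat a^t_e)^2\le\delta(|a^t_e|+|\hat a^t_e|)$. Therefore

$$\Psi_t-\Psi_{t-1}\le\theta\langle D^{t-1},a^t-\hat a^t\rangle+\delta c(x^t)+\delta\|\hat a^t\| .$$

Adding $c(x^t)+\|y^t\|$ makes the right side equal to the sum of the two minima. Summing over $t$ gives

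$$\Psi_N+\sum_t\big(c(x^t)+\|y^t\|\big)\le N(1+14\delta)\mathrm{OPT}.$$

This proves the first claim. For the second, the Cauchy–Schwarz inequality and $\theta N\ge\delta^{-2}$ give

$$\Big(\frac{\|D^N\|}N\Big)^2\le\frac{2W\Psi_N}{\theta N^2}\le30\,\delta^2\,W\cdot\mathrm{OPT}\le9\delta^2(\mathrm{OPT}+W)^2 .\qquad∎$$

**Proposition 4.8.** *Run Algorithm 1 for $K_0,\dots,K_{1/\delta-1}$. The cheapest output costs at most $\mathrm{OPT}+33\delta(\mathrm{OPT}+W)$.*

*Proof.* Consider a good threshold. Off $B$ we have $z-u=\bar z-\bar u$. On $B$ we have $\bar u=0$ and $|z|\le|\bar z|+rk/2$. By Corollary 4.4 and Lemma 4.5, the output costs at most

$$(1+4/k)^r\|\bar x\|+\|\bar z-\bar u\|+(rk/2+4)\,\ell(B).$$

Here $(1+4/k)^r\le e^\delta\le1+2\delta$, and the last term is at most $\delta W$. Moreover,

$$\|\bar z-\bar u\|\le\|\bar y\|+\|D^N\|/N+\|\bar a-\bar u\| .$$

The sum $\|\bar x\|+\|\bar a-\bar u\|$ is at most the mean charge. Lemma 4.7 therefore bounds the cost by

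$$(1+2\delta)(1+14\delta)\mathrm{OPT}+3\delta(\mathrm{OPT}+W)+\delta W,$$

which is at most the stated value for $\delta\le1/2$. ∎

### 4.5 Complexity Analysis

Passing from one threshold to the next increases $r$ by $O(\log(r/\delta))$. So $r=O(\delta^{-1}\log\delta^{-1})$ throughout. Consequently $p=\mathrm{poly}(1/\delta)$, and $N,\mu\le2^{\mathrm{poly}(1/\delta)}$.

The objective of step 2(a) is a sum over edges, and each edge has $O(q\mu^2)$ choices of $(x_e,u_e)$. We minimize it by dynamic programming over a tree decomposition of $G/B$, with one fixed terminal added to every bag. A state records:

- for each bag vertex, the parity of its degree and its divergence modulo $\mu$ so far;
- the partition of the bag into connected classes, with a flag on each class that is connected to a terminal.

When a vertex is forgotten, we check its parity and residue, and we check that no flagged class disappears. This takes $(q\mu p)^{O(p)}n$ time.

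Proposition 4.8 therefore needs $2^{\mathrm{poly}(1/\delta)}$ planar minimum cost flows and $(2q)^{\mathrm{poly}(1/\delta)}n$ further operations.

*Proof of Theorem 2.* A route attaining $\mathrm{OPT}_0$ consists of walks between terminals, each with a constant load. So the subgraph given by (T2) for $Z=Q$ contains a route of length at most $(1+\varepsilon)\mathrm{OPT}_0$. Its total length is $O(\varepsilon^{-4}\mathrm{OPT}_0)$.

Apply Proposition 4.8 to this subgraph with $\delta=\Theta(\varepsilon^5)$, using (T3) for the flows. For $q=1$, finish with Lemma 4.2. ∎

## 5 Transfers at Intersections

For $q>1$, an optimal route may transfer items at sites outside $Q$, and (T2) does not preserve such routes. We show that transfers can be confined to a computable set $Z$ with $\mathrm{St}(Z)=O_\varepsilon(\mathrm{OPT})$. The constant must not depend on $q$.

### 5.1 Systems of Trips

A *trip* is an ordered pair of vertices with a value in $[-1,1]$. Its length is the distance between its ends, and reversing it negates its value. A *system* is a finite multiset of trips, regarded as a multigraph carrying a flow.

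A plan gives a system with $x_e$ trips of value $u_e/x_e$ on each used edge. Conversely, suppose a system has even degrees, has divergence $\beta$, and connects $Q$. Routing its trips along shortest paths gives a plan of the same length.

A system is *anchored* on $U$ if every vertex outside $U$ has even degree and zero divergence. A *substitute* for it is a system that has the same divergence and degree parity at every vertex, and that connects any two vertices of $U$ which the original connects.

**Lemma 5.1.** *Let $P$ be a path along which distances are at most $1+\varepsilon$ times the true distances. A system of length $C$ anchored on $V(P)$ has a substitute of length at most $(1+\varepsilon)C$ that uses only edges of $P$.*

*Proof.* Let $\sigma$ be the arc-length coordinate on $P$. The function

$$\varphi(v)=\min_{w\in V(P)}\big(\sigma(w)+(1+\varepsilon)\operatorname{dist}(v,w)\big)$$

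is $(1+\varepsilon)$-Lipschitz and extends $\sigma$.

Each edge of $P$ corresponds to an open interval of levels of $\varphi$. Among the levels in this interval not attained at a vertex, choose one crossed by the fewest trips. For each crossing trip, put one trip on the edge, with the same value in the direction of increasing $\varphi$.

Integrating over the levels gives the length bound. Each edge of $P$ now has the net flow and parity of a cut that splits $V(P)$ at that edge. So divergences and parities are preserved. Finally, a connection between two vertices of $P$ crosses every level between them. ∎

**Lemma 5.2.** *Let a system of length $C$ be anchored on $U$. Let $R$ be a set of pairs in $U$ that, as a graph, connects any two vertices of $U$ which the system connects. There is a substitute with all ends in $U$ and length at most $C+2\ell(R)$.*

*Proof.* We may take $R$ to be a forest on $U$. Each of its components has total divergence zero and an even number of odd-degree vertices of the system.

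Decompose the flow of the system into paths, discard the cycles, and shortcut the paths. This gives a nonnegative flow $y$ on pairs within components of $R$, of cost at most $C$.

Let $f$ be the flow on $R$ with $\operatorname{div}f=\operatorname{div}y$, and let $\{f\}$ be its fractional part. On the disjoint union of the pairs and $R$, the flow $(y,-\{f\})$ has integer divergence. By integrality of network flows, we can round each entry up or down so that the divergence is kept and the cost on the pairs does not increase. Adding $\{f\}$ back leaves values in $(-1,1)$ on $R$.

Realize the integer flows by trips of value 1, and put one trip on each edge of $R$. To correct the parities, add a second trip of value 0 on a suitable subset of $R$. ∎

**Lemma 5.3.** *If a system is anchored on $U$ and at most $\lambda$ trip ends lie in $U$, it has a substitute of no greater length with $O(\lambda)$ trips.*

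*Proof.* Detach the ends in $U$, making each a separate leaf, and discard components without leaves. Call a trip *saturated* if its value is $\pm1$. Push flow around cycles of unsaturated trips until the unsaturated trips form a forest $\mathcal F$.

Consider a vertex other than one of the detached leaves. Its degree is even and its divergence is zero. It cannot have degree one in $\mathcal F$, because an odd number of values $\pm1$ cannot be balanced by a value in $(-1,1)$. If it has degree two in $\mathcal F$, the net outflow on those two trips is an even integer in $(-2,2)$, and hence zero.

So $\mathcal F$ splits into $O(\lambda)$ paths, each of constant value. Direct the saturated trips along their flow. They are balanced except at the leaves and the ends of these paths, and their total imbalance is $O(\lambda)$. They therefore split into $O(\lambda)$ open trails and some closed trails.

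Repeatedly splice a closed trail into a path or open trail that it meets, giving it the value of that path or trail. This changes no divergence. We are left with $O(\lambda)$ walks of constant value.

Take a spanning forest of the intersection graph of these walks. For each of its edges, cut the two walks once at a common vertex. Replace each of the $O(\lambda)$ resulting pieces by a single trip. ∎

### 5.2 Choosing the Transfer Sites

We use the mortar graph of Borradaile, Klein and Mathieu, in the following slightly weakened form.

**(T4)** [11] One can compute in polynomial time a connected subgraph $H\supseteq Q$ of length $O(\mathrm{St}(Q)/\varepsilon)$ with the properties below. Every edge outside $H$ lies in one *brick*, which consists of the part of $G$ inside a face of $H$ together with the boundary of that face. Repeated boundary vertices and edges are treated as distinct copies. The boundary consists of four paths: north, east, south and west. With distances measured in the brick:

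- (a) The east and west paths of all bricks have total length $O(\varepsilon\,\mathrm{St}(Q))$.
- (b) The north path, and the south path without its two end vertices, satisfy the hypothesis of Lemma 5.1.
- (c) At most $\kappa=O(\varepsilon^{-3})$ vertices of the south path are marked. Every south vertex is at least as close to some marked vertex as it is to the north path.

**Proposition 5.4.** *For fixed $\varepsilon$, one can compute in polynomial time a set $Z\supseteq Q$ such that*

- *$\mathrm{St}(Z)\le\Gamma(\varepsilon)\,\mathrm{OPT}$, where $\Gamma$ depends only on $\varepsilon$;*
- *some plan of cost $(1+O(\varepsilon))\mathrm{OPT}$ is given by trips with both ends in $Z$.*

*Proof.* Put $V(H)$ into $Z$, and regard an optimal plan as a system of trips along edges. The trips on $H$ stay as they are.

Fix a brick, and let $C>0$ be the cost of the plan on its non-boundary edges. The trips on these edges form a system anchored on the boundary. We split it into subsystems that meet only on the boundary, and replace each by a substitute. Since $Q\subseteq V(H)$, the whole remains a plan.

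*Cutting into zones.* Let $Y_1,\dots,Y_J$, with $J\le\kappa+2$, be the east path, the west path and the marked vertices. Let $Y$ be their union.

For a point $w$ on a non-boundary edge, let $d(w)$ be its distance to the boundary, and let $\pi(w)$ be a nearest boundary vertex. Let $d_Y(w)\ge d(w)$ be its distance to $Y$. Choose

$$\rho\in\Big[e^{-1/\varepsilon}\frac{\varepsilon C}{\kappa^2},\ \frac{\varepsilon C}{\kappa^2}\Big],\qquad\tau\in\Big[\frac{e^{-1/\varepsilon}}4,\ \frac14\Big]$$

with uniformly distributed logarithms. Define three zones:

- the *corner* zone, where $d_Y\le\rho$;
- the *side* zone, where $d_Y>\rho$ and $d\le\tau d_Y$;
- the *inner* zone, which is everything else.

A *cut point* of a trip is a point on its edge where $d_Y=\rho$, or where $d=\tau d_Y$ and $d_Y\ge\rho$. Almost surely there are finitely many, and none is a vertex.

Along an edge, $d$ and $d_Y$ are piecewise linear and 1-Lipschitz. So $d\,|(\ln d_Y)'|\le1$ and $d\,|(\ln(d/d_Y))'|\le2$. Both $\ln\rho$ and $\ln\tau$ have density $\varepsilon$. By a change of variables, the expected sum of $d(w)$ over the cut points of all trips is at most $3\varepsilon C$. Fix $\rho$ and $\tau$ that achieve this bound.

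Split every trip at its cut points. Move each cut point $w$ to $\pi(w)$ in both adjacent pieces, keeping the values. This adds at most $6\varepsilon C$ to the length. Assign each new trip to the zone of its piece.

All trips at a non-boundary vertex belong to one zone. So each zone gives a system anchored on the boundary.

*The side zone.* Let $d_{\rm n}$ and $d_{\rm s}$ be the distances to the north and south paths. Applying (c) to a nearest south vertex gives $d_Y\le2d_{\rm s}+d_{\rm n}$.

In the closure of the side zone we have $d<d_Y$, so $\pi(w)\notin Y$. Hence $d_{\rm n}\le\tau d_Y$ or $d_{\rm s}\le\tau d_Y$. Both cannot hold, since $3\tau<1$.

Both conditions are closed, so each connected piece satisfies the same one throughout. The side system therefore splits into two systems, anchored on the two paths in (b). Apply Lemma 5.1 to each.

*The corner zone.* Form a set $R$ of boundary pairs from:

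- the edges of the east and west paths;
- a closest pair between $Y_i$ and $Y_j$, whenever their distance is at most $2\rho$;
- for each $Y_i$ and each path in (b), the edges of the minimal subpath containing all its vertices within $2\rho$ of $Y_i$, and, if this subpath is nonempty, a closest pair joining it to $Y_i$.

Each such subpath has length at most $2(\ell(Y_i)+4\rho)$. Therefore

$$\ell(R)=O\big(\ell(\text{east})+\ell(\text{west})+\kappa^2\rho\big)=O\big(\ell(\text{east})+\ell(\text{west})+\varepsilon C\big).$$

The set $R$ connects every boundary vertex within $2\rho$ of $Y_i$ to $Y_i$. For a point $w$ of the corner zone, all sets $Y_i$ within $\rho$ of $w$ lie in one component of $R$, and this component contains $\pi(w)$. It is the same component along any connected part of the zone. So $R$ meets the hypothesis of Lemma 5.2, and we apply that lemma.

*The inner zone.* In the closure of this zone, $d\ge\tau\rho$. So the inner system touches the boundary only at moved cut points. The number of such ends is at most

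$$\frac{2\cdot3\varepsilon C}{\tau\rho}\le\lambda:=\big\lceil24\kappa^2e^{2/\varepsilon}\big\rceil .$$

Let $\Pi$ be the perimeter of the brick. Choose $O(\lambda/\varepsilon^2)$ *portals* on the boundary, so that every boundary vertex is within $\varepsilon^2\Pi/\lambda$ of one. This choice does not depend on the plan.

Reroute each of the at most $\lambda$ ends through its nearest portal, splitting off a trip between the portal and the old end. This adds at most $2\varepsilon^2\Pi$. The rest of the inner system is anchored on the portals. By Lemma 5.3 it has a substitute with $O(\lambda)$ trips, in which every component contains a portal.

A *pattern* is a multigraph with at most this many edges, whose vertices are portals or unplaced nodes, and whose components all contain a portal. The number of patterns depends only on $\varepsilon$.

For each pattern, try all $n^{O(\lambda)}$ placements of its nodes at vertices of the brick. Add the vertices of a shortest placement to $Z$. The non-portal vertices of our substitute have even degree and zero divergence. We may therefore move them to the chosen placement of its pattern, keeping all values. This does not increase the length.

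*Totals.* All trip ends now lie in $Z$. The costs $C$ sum to at most $\mathrm{OPT}$, and the perimeters sum to at most $2\ell(H)=O(\mathrm{OPT}/\varepsilon)$. Together with (a), this bounds the total increase by $O(\varepsilon)\mathrm{OPT}$.

Each chosen placement has length $O(\lambda\Pi)$, since one option is to place all nodes at a portal. It also connects its nodes to $H$. Hence $\mathrm{St}(Z)\le\Gamma(\varepsilon)\,\mathrm{OPT}$. ∎

*Proof of Theorem 1.* Apply (T2) to $Z$. The resulting subgraph has length $O(\varepsilon^{-4}\Gamma(\varepsilon))\mathrm{OPT}$, and it contains a plan of cost $(1+O(\varepsilon))\mathrm{OPT}$.

Apply Proposition 4.8 to it with $\delta=\Theta(\varepsilon^5/\Gamma(\varepsilon))$, and then apply Lemma 4.1. Since $q\le M$, the runtime is polynomial for fixed $\varepsilon$. ∎

### 5.3 Network Loading

*Proof of Theorem 3.* Take $\beta=b/q$. A feasible choice of cables, together with its flow divided by $q$, is a plan without the parity condition. Connectivity is automatic, since every source must reach the one sink.

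Sections 4.2–4.5 hold with the parity steps omitted. In Section 5, we split $u_e$ among its trips in multiples of $1/q$, and we let "anchored" and "substitute" refer to divergence alone. Lemmas 5.1 and 5.2 and the division into zones remain valid. Only Lemma 5.3 depended on even degrees, so we need a new treatment of the inner system.

The divergence $\eta$ of that system is supported on at most $\lambda$ portals. Its entries are multiples of $1/q$, sum to zero, and have absolute sum at most $\lambda$. There are polynomially many such vectors. We show below how to compute a cheapest network $x^\eta$ in the brick for each one.

Define the *type* of a network as follows. For each set $A$ of portals, record the least number of cables in a cut separating $A$ from the other portals, capped at $\lambda$. By the max-flow min-cut theorem, the type determines which vectors $\eta$ the network can carry. The number of types depends only on $\varepsilon$.

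Keep the cheapest $x^\eta$ of each type, and add its vertices to $Z$. Each kept network has length at most $\lambda\Pi$, because its flow could follow the boundary, and each of its components meets a portal. One of them can replace the inner system at no extra cost. So Proposition 5.4 holds, and the proof finishes as for Theorem 1.

It remains to compute $x^\eta$. We use a search in the style of Feldman and Ruhl [22]. A *state* is a vector of multiples of $1/q$ on the vertices of the brick, with at most $5\lambda$ nonzero entries and absolute sum at most $\lambda$. A *move* shifts an amount $\alpha$ across an edge $e$, at cost $\ell_e\lceil|\alpha|\rceil$. There are polynomially many states. Any sequence of moves from $\eta$ to $0$ gives a feasible network of no greater cost.

Conversely, take a cheapest network and an acyclic flow in it, with values in $q^{-1}\mathbb Z$. Push flow around cycles of non-integer edges, keeping each value between its floor and ceiling, until those edges form a forest. The flow stays acyclic. The leaves of the forest lie in the support of $\eta$. So the forest splits into at most $2\lambda$ paths, along each of which the signed flow is constant modulo 1.

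Consider an initial segment of a topological order. The flow leaving it is at most $\lambda/2$, and none enters it. Consecutive crossings of this cut by one forest path have opposite directions, so their flows sum to a positive integer. Each used integer edge also carries at least 1. Hence at most $2\lambda+\lambda$ used edges leave the segment.

Now make one move for each used edge, in topological order of the tails. Each intermediate vector is the divergence of the remaining flow, so its absolute sum is at most $\lambda$. It is supported on the support of $\eta$, the current tail, and at most $3\lambda$ heads. It is therefore a state. So a shortest path among the states yields $x^\eta$. ∎

## 6 Discussion

Matching on a roadmap is tractable because its cost is convex in the offsets. Connectivity, parity and whole vehicle loads each break this convexity. Lemma 4.3 shows that on a planar roadmap all three can be repaired together on the seams. The loss in that lemma does not depend on $q$, which is why the capacity can be unbounded.

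The results have three limitations.

1. For $q\ge2$, the routes may draw on stock. We do not claim an approximation scheme for a one-shot tour that starts with no stock, or for a tour that forbids transfers.
2. The roads must be two-way, with symmetric lengths, and the roadmap must be planar.
3. The exponents in Theorems 1 and 3 grow very quickly with $1/\varepsilon$. Only Theorem 2, for fixed $q$, has near-linear runtime.
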